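\documentclass[11pt]{article}
\usepackage[a4paper,margin=28mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Q}{\mathbb{Q}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\F}{\mathcal{F}}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\lin}{span}

\begin{document}

\title{The Exact Exponent of Unimodular Decompositions\\ of Cones With a Fixed Determinant}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Gribanov and Chirkov proved that an $n$-dimensional simplicial cone of determinant $\Delta$ is a union of at most $n^{2\log_2\Delta}$ unimodular cones. We determine, for every fixed $\Delta$, the order of growth of the number of cones that is needed in the worst case. It is $\Theta(n^{\kappa(\Delta)})$, where $\kappa(ab)=\kappa(a)+\kappa(b)$ and, for a prime $p$, $\kappa(p)$ is the least $k$ such that the product of the first $k$ primes is at least $p$. Thus, the exponent is at most $2\log_3\Delta$, with equality exactly for powers of $3$, and it is $(1+o(1))\ln\Delta/\ln\ln\Delta$ for prime $\Delta$. The upper bound is algorithmic, and its constant is polynomial in $\Delta$. We also show that the exponent can increase if the cones are not allowed to overlap.
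\end{abstract}

\section{Introduction}

Let $[n]=\{1,\dots,n\}$. By \emph{unit vectors} we mean the standard basis vectors $e_1,\dots,e_n$ of $\R^n$. The symbols $\Z_+$ and $\R_+$ stand for the non-negative integers and reals. For $I\subseteq[n]$, we regard $\R^I$ as a coordinate subspace of $\R^n$, and we write $x_I$ and $X_I$ for the projections of a vector $x$ and of a set $X$ to this subspace. The set of non-negative combinations of the columns of a matrix $B$ is denoted by $\cone(B)$. Let $p_1<p_2<\dots$ be the sequence of all primes, and let $P_k=p_1p_2\cdots p_k$, with $P_0=1$.

\begin{definition}
A cone is \emph{unimodular} if it is generated by a basis of $\Z^n$. A \emph{unimodular decomposition} of a cone $C$ is a finite set of unimodular cones whose union is $C$. It is \emph{strict} if these cones have pairwise disjoint interiors.
\end{definition}

This is the terminology of \cite{GC}. Elsewhere, unimodular decompositions are usually called unimodular covers.

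\begin{definition}
Let $N(n,\Delta)$ be the least number $N$ such that, for every $A\in\Z^{n\times n}$ with $|\det A|=\Delta$, the cone $\cone(A)$ has a unimodular decomposition with at most $N$ cones. The number $N_{str}(n,\Delta)$ is defined in the same way for strict decompositions.
\end{definition}

Repeated stellar subdivision gives $N_{str}(n,\Delta)\le n^{\Delta}$. An algorithm of Chirkov, published by Gribanov and Chirkov, uses overlapping cones to do much better.

\begin{theorem}[\cite{GC}]\label{ChirkovTh}
The inequality $N(n,\Delta)\le n^{2\log_2\Delta}$ holds. For a fixed $\Delta$, a decomposition of this size can be found in polynomial time.
\end{theorem}

In \cite{GC}, this theorem is the tool for computing the width of a simplex and for optimizing over its integer points, and its exponent passes into the running times. The width problem was later solved by a fixed-parameter algorithm \cite{GMPV}. For the size of the decomposition itself, we know of no later improvement and of no lower bound.

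Other work on unimodular covers and triangulations is mainly concerned with the lengths of the generators. For covers, Bruns and Gubeladze \cite{BG} bounded these lengths in terms of the dimension, and Oertel and Wengiel \cite{OW} recently obtained a linear bound. For triangulations, see Bruns and von Thaden \cite{BT} and von Thaden \cite{T}. Kuhlmann \cite{K} studied the integer Carath\'eodory rank of cones with a small determinant. The decompositions of Barvinok \cite{B} are very short in fixed dimension, but they use cones with negative signs.

We ask for the true exponent of $n$ in $N(n,\Delta)$. It turns out to be an integer that depends on the prime factorization of $\Delta$.

\begin{definition}
For a prime $p$, let $\kappa(p)=\min\{k: P_k\ge p\}$. We extend $\kappa$ to all positive integers by the rule $\kappa(ab)=\kappa(a)+\kappa(b)$.
\end{definition}

The first values on primes are as follows.
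\[
\begin{array}{c|c|c|c|c|c}
p & 2 & 3,\,5 & 7,\dots,29 & 31,\dots,199 & 211,\dots,2309\\ \hline
\kappa(p) & 1 & 2 & 3 & 4 & 5
\end{array}
\]

\begin{theorem}\label{MainTh}
For all $\Delta\ge2$ and $n\ge\kappa(\Delta)$, we have
\[
\left\lfloor \frac{n}{\kappa(\Delta)}\right\rfloor^{\kappa(\Delta)}\le N(n,\Delta)\le \Delta^{23}\,n^{\kappa(\Delta)}.
\]
\end{theorem}

The upper bound is proved, together with an algorithm, in Theorem~\ref{UpperTh}. We have not tried to optimize the number $23$. The lower bound is Theorem~\ref{LowerTh}, and it remains true if the Smith normal form of $A$ is prescribed.

\begin{corollary}\label{MainCor}
We have $\kappa(\Delta)\le 2\log_3\Delta\approx1.262\log_2\Delta$, with equality if and only if $\Delta$ is a power of $3$. For primes $p\to\infty$, we have $\kappa(p)=(1+o(1))\ln p/\ln\ln p$.
\end{corollary}

\begin{proof}
We have $3^{\kappa(3)}=3^2$, and $3^{\kappa(p)}<p^2$ for $p=2$ and $p=5$. If $k=\kappa(p)\ge3$, then $p>P_{k-1}\ge6\cdot5^{k-3}$, so $p^2>3^k$ again. The first claim follows by additivity. The second one follows from $P_{k-1}<p\le P_k$ and from $\ln P_k=(1+o(1))k\ln k$, which is a consequence of the prime number theorem.
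\end{proof}

So, the exponent in Theorem~\ref{ChirkovTh} is not optimal for any $\Delta\ge2$, and for prime $\Delta$ it is not even of the right order. On the other hand, no bound of the form $f(\Delta)\,n^{O(1)}$ is possible, even for prime determinants. In the last section, we show that overlaps are really needed: $N(n,5)=\Theta(n^2)$, whereas $N_{str}(n,5)=\Theta(n^3)$.

Several of our tools have been used before. A reduction to prime determinants appears in \cite{T}. Projecting along generators and lifting a basis of the projected lattice is a technique of \cite{BG,OW}. Choosing the coordinate with an extreme ratio is the main step of Chirkov's algorithm \cite{GC}. The repetition of coordinates in Lemma~\ref{CopyLm} is the reverse of a reduction in \cite{K}. Counting prime divisors to bound the size of a generating set of a lattice is familiar from the study of sparse integer solutions \cite{AADO}.

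\section{Computing a short unimodular decomposition}\label{UpperSec}

Throughout the paper, we use the columns of $A$ as coordinate vectors. Then $\cone(A)$ becomes $\R^n_+$, and the integer lattice becomes $L=A^{-1}\Z^n\supseteq\Z^n$. The group $L/\Z^n\cong\Z^n/A\Z^n$ has order $\Delta$. Conversely, every lattice $L\supseteq\Z^n$ arises in this way, with $A$ the inverse of its basis matrix.

\begin{definition}
Let $L$ be a full-dimensional lattice in $\R^n$. An \emph{$L$-cone} is a cone generated by a basis of $L$ that lies in $\R^n_+$. The vectors of this basis are its \emph{generators}. A \emph{decomposition for $L$} is a finite set of $L$-cones whose union is $\R^n_+$.
\end{definition}

The main case is that of an odd prime determinant $p$. Until Theorem~\ref{UpperTh}, we fix such a prime and a vector $a\in\Z^n$ with no coordinate divisible by $p$. To avoid denominators, we multiply the lattice $\Z^n+\Z a/p$ by $p$ and work with
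\[
\Lambda=\{x\in\Z^n:\ x\equiv ga \!\!\pmod p\text{ for some }g\in\Z\}.
\]
Any one coordinate of a vector $x\in\Lambda$ determines $g$ modulo $p$. The following facts are immediate for every non-empty $I\subseteq[n]$.
\begin{itemize}
\item[(F1)] Every vector of $\Lambda_I$ is the projection of exactly one vector of $\Lambda$ whose coordinates outside $I$ belong to $\{0,\dots,p-1\}$. We call this vector the \emph{reduced lift}.
\item[(F2)] Arbitrary lifts to $\Lambda$ of the vectors of a basis of $\Lambda_I$, together with the vectors $pe_i$ for $i\notin I$, form a basis of $\Lambda$.
\item[(F3)] If $x\in\Lambda_I$, $p\nmid d$, and $x/d$ is integral, then $x/d\in\Lambda_I$.
\end{itemize}
By the definition of $\kappa$, we have $\kappa(p)\ge2$ and $2^{\kappa(p)-1}\le P_{\kappa(p)-1}<p$. Moreover, a positive integer less than $p$ has at most $\kappa(p)-1$ distinct prime divisors.

All our cones will have the form (F2) with $|I|\le\kappa(p)$. Lemma~\ref{FareyLm} shows that sets $I$ of size two suffice, except near certain rational directions. Lemma~\ref{LocalLm} gives cones that cover points near a rational direction, and Lemma~\ref{GcdLm} serves to choose a small set $I$ for them. Put $\varepsilon=p^{-10}$.

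\begin{lemma}\label{FareyLm}
For any distinct $i,j\in[n]$, there is a set $\F_{ij}$ of at most $p^{22}$ $\Lambda$-cones with the following property. Let $t\in\R^n_+$, $t_i=\min_l t_l=1$, and $t_j<p$. Then either $t$ lies in a cone of $\F_{ij}$, or there is a vector $(m,y)\in\Lambda_{\{i,j\}}$, with $m$ in position $i$, such that $1\le m<p$ and $|t_j-y/m|\le\varepsilon$.
\end{lemma}

\begin{proof}
The lattice $\Lambda_{\{i,j\}}$ has a basis $(1,c),(0,p)$. To each reduced fraction $b/m$ with $1\le m\le R=p^{11}$, assign the lattice vector $(m,cm+pb)$. Its slope is $c+pb/m$. Consecutive fractions $b/m<b'/m'$ of this kind satisfy $b'm-bm'=1$ and $m+m'>R$, by the basic properties of Farey sequences \cite[Theorems 28 and 30]{HW}. Hence, their vectors $w,w'$ form a basis of $\Lambda_{\{i,j\}}$, and the slopes of $w,w'$ differ by $p/(mm')\le p/R=\varepsilon$.

Keep those pairs $w,w'$ whose interval of slopes meets $[1,p]$. Their coordinates are positive. The slopes in $[1,p]$ correspond to an interval of length less than $1$ for $b/m$, so there are at most $R(R+1)/2+1\le p^{22}$ such pairs. For each of them, put into $\F_{ij}$ the cone generated by the reduced lifts $v,v'$ of $w,w'$ and by the vectors $pe_l$, $l\ne i,j$. By (F2), it is a $\Lambda$-cone.

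For one of the pairs, $(1,t_j)=\lambda w+\lambda'w'$ with $\lambda,\lambda'\ge0$. If $m<p$ or $m'<p$, then the second alternative holds. Otherwise, for every $l\ne i,j$,
\[
(\lambda v+\lambda'v')_l\le(\lambda+\lambda')(p-1)\le\lambda m+\lambda'm'=1\le t_l,
\]
and $t$ belongs to the cone of this pair.
\end{proof}

\begin{lemma}\label{LocalLm}
Let $s\in I\subseteq[n]$ and $|I|\le\kappa(p)$. Let $u\in\Lambda$ have positive coordinates, and let $\gcd(u_i:i\in I)=1$. Then there are $2^{|I|-1}$ $\Lambda$-cones that together contain every $t\in\R^n_+$ with $t_s>0$ and
\begin{align}
\left|\frac{t_i}{t_s}-\frac{u_i}{u_s}\right|&\le\frac1{(p+1)u_s^2} &&\text{for all } i\in I,\label{Inside}\\
\frac{t_i}{t_s}&\ge\frac{u_i}{u_s} &&\text{for all } i\notin I.\label{Outside}
\end{align}
\end{lemma}

\begin{proof}
Let $I_0=I\setminus\{s\}$, $r=|I_0|$, and $\varphi(y)=y-(y_s/u_s)u$. Put $\Gamma=\varphi(\Lambda)_{I_0}$. For $y\in\Lambda$, the number $y_iu_s-y_su_i$ is divisible by $p$. Therefore,
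\[
p\Z^{I_0}\subseteq\Gamma\subseteq(p/u_s)\Z^{I_0}.
\]
The map $\Lambda_I\to\Gamma$ induced by $\varphi$ is surjective. Its kernel is $\Z u_I$, because the coordinates of $u_I$ are coprime.

Let $B$ be the basis matrix of $\Gamma$ in Hermite normal form. It is lower triangular, and $0\le B_{ij}<B_{ii}$ for $j<i$. The two inclusions give $p/u_s\le B_{ii}\le p$. If $z=B\mu$, then $|\mu_i|\le(u_s/p)|z_i|+\sum_{j<i}|\mu_j|$. Since $2^r<p$, it follows that
\begin{equation}\label{NormIneq}
\|\mu\|_1\le(2^r-1)\frac{u_s}{p}\|z\|_\infty\le u_s\|z\|_\infty .
\end{equation}

For each column $B_{*j}$ and each $\sigma\in\{-1,1\}$, choose $v=v^{(j,\sigma)}\in\Lambda$ with $\varphi(v)_{I_0}=\sigma B_{*j}$. By adding integer multiples of $u$ and of the vectors $pe_i$, $i\notin I$, we can arrange that
\[
p\le v_s/u_s<p+1\qquad\text{and}\qquad -p<\varphi(v)_i\le0\ \text{ for all }i\notin I.
\]
All coordinates of $\varphi(v)$ are at least $-p$, so $v=\varphi(v)+(v_s/u_s)u\ge0$. For any signs $\sigma_1,\dots,\sigma_r$, the vectors $u,v^{(1,\sigma_1)},\dots,v^{(r,\sigma_r)}$ project to a basis of $\Lambda_I$. By (F2), together with the vectors $pe_i$, $i\notin I$, they generate a $\Lambda$-cone.

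Let $t$ satisfy \eqref{Inside} and \eqref{Outside}. Scale it so that $t_s=u_s$; then $\varphi(t)=t-u$. Write $\varphi(t)_{I_0}=B\mu$. By \eqref{Inside} and \eqref{NormIneq}, we have $\|\mu\|_1\le1/(p+1)$. Choose signs with $\mu_j=\sigma_j|\mu_j|$, and put $w=\sum_j|\mu_j|\,v^{(j,\sigma_j)}$. Then $w_s\le u_s$, and
\[
t=w+(1-w_s/u_s)\,u+\varphi(t-w).
\]
The vector $\varphi(t-w)$ vanishes on $I$. For $i\notin I$, we have $\varphi(t)_i\ge0\ge\varphi(w)_i$. Hence, $t$ lies in the cone that corresponds to the chosen signs.
\end{proof}

\begin{lemma}\label{GcdLm}
Let $x_i$, $i\in J$, be a non-empty finite family of positive integers not divisible by $p$. For a non-empty $I\subseteq J$, put $d_I=\gcd(x_i:i\in I)$, and call $I$ \emph{good} if $x_i\in d_I\Z_++p\Z_+$ for all $i\in J$. Then there is a good set $I$ with $|I|\le\kappa(p)$ such that either $|I|\le2$, or
\[
\max_{i\in I}\frac{x_i}{d_I}<p^2\qquad\text{and}\qquad\prod_{i\in I}\left\lceil\frac{x_i}{p\,d_I}\right\rceil<p^3 .
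\]
\end{lemma}

\begin{proof}
Number the elements of $J$ by $1,2,\dots$ so that $x_1\le x_2\le\dots$. The set $J$ itself is good. Choose a good set $I$ with the least weight $\sum_{i\in I}2^i$. If $k=|I|\le2$, there is nothing to prove, so let $k\ge3$.

For $j\in I$, put $q_j=d_{I\setminus\{j\}}/d_I$. The set $I\setminus\{j\}$ is not good, so $q_j\ge2$. For distinct $i,j\in I$, we have $\gcd(d_{I\setminus\{i\}},d_{I\setminus\{j\}})=d_I$. Thus, the numbers $q_j$ are pairwise coprime. Also, $q_i$ divides $x_j/d_I$ for $i\ne j$.

Fix $j\in I$. The set $I'=(I\setminus\{j\})\cup\{1,\dots,j-1\}$ has a smaller weight than $I$. Hence, $x_l\notin d_{I'}\Z_++p\Z_+$ for some $l\in J$. Clearly, $l\notin I'$, so $l\ge j$ and $x_j\le x_l$. There is $z\in\{1,\dots,p-1\}$ with $zd_{I'}\equiv x_l\pmod p$, and the choice of $l$ forces $x_l<zd_{I'}$. Since $d_{I'}$ divides $q_jd_I$, we obtain
\begin{equation}\label{KeyIneq}
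\prod_{i\in I\setminus\{j\}}q_i\ \le\ \frac{x_j}{d_I}\ <\ (p-1)\,q_j\qquad\text{for every }j\in I.
\end{equation}

Let $r_1<\dots<r_k$ be the numbers $q_j$ in increasing order. They are pairwise coprime and greater than $1$, so $r_i\ge p_i$. Applying \eqref{KeyIneq} with $q_j=r_1<r_2$, we get
\[
p_3\cdots p_k\le r_3\cdots r_k<p-1.
\]
If $k=3$, this gives $p>6=P_2$. If $k\ge4$, then $P_{k-1}=6\,p_3\cdots p_{k-1}<p_3\cdots p_k<p$. In both cases, $P_{k-1}<p$, that is, $k\le\kappa(p)$.

Moreover, all $q_j$ are less than $p$, and their product is less than $p^3$. The remaining two inequalities now follow from \eqref{KeyIneq}, which gives $\lceil x_j/(p\,d_I)\rceil\le q_j$.
\end{proof}

\begin{theorem}\label{PrimeTh}
There is a decomposition for $\Lambda$ with at most $p^{23}n^{\kappa(p)}$ cones.
\end{theorem}

\begin{proof}
Call a triple $(I,s,u)$ \emph{admissible} if $s\in I$, $|I|\le\kappa(p)$, the vector $u_I\in\Lambda_I$ has positive coordinates with greatest common divisor $1$,
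\begin{equation}\label{ProdIneq}
\prod_{i\in I}\lceil u_i/p\rceil\le p^4,
\end{equation}
and $u$ is the reduced lift of $u_I$. No coordinate of such a vector $u$ is divisible by $p$, so $u$ is positive. Our decomposition consists of all sets $\F_{ij}$ and of the cones given by Lemma~\ref{LocalLm} for all admissible triples.

\smallskip
\emph{The number of cones.} There are at most $n^{\kappa(p)}$ pairs $(I,s)$. For each pair, $u$ is determined by $u_s\bmod p$ and by the positive integers $c_i=\lceil u_i/p\rceil$, $i\in I$. The number of tuples $(c_i)$ with product at most $p^4$ does not exceed
\[
\sum_{c}\Bigl(p^4\Big/\prod_{i\in I}c_i\Bigr)^2=p^8(\pi^2/6)^{|I|}\le p^8\,2^{|I|}\le2p^9,
\]
where the sum is over all tuples of positive integers. Each triple gives fewer than $p$ cones. In total, we have at most $p^{22}n^2+2p^{11}n^{\kappa(p)}\le p^{23}n^{\kappa(p)}$ cones.

\smallskip
\emph{A rational approximation.} The union of our cones is closed, so it is enough to cover every $t$ with positive coordinates. After renumbering and scaling, $t_1=\min_l t_l=1$. Assume that $t$ lies in no cone of any $\F_{1j}$. Let $J=\{j:t_j<p\}$. For $j\in J\setminus\{1\}$, let $(m_j,y_j)$ be the vector from Lemma~\ref{FareyLm}, and let $m_1=y_1=1$. Put $\xi_j=y_j/m_j$.

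A fraction with denominator less than $p$ that is within $\varepsilon$ of $[1,p]$ belongs to $[1,p]$. Hence, $1\le\xi_j\le p$ and $y_j<p^2$. So, for all $i,j\in J$, the ratio $\xi_i/\xi_j$ is a quotient of two positive integers less than $p^3$, and
\begin{equation}\label{RatioIneq}
\left|\frac{t_i}{t_j}-\frac{\xi_i}{\xi_j}\right|\le\frac{\varepsilon(\xi_i+\xi_j)}{t_j\,\xi_j}\le(p+1)\varepsilon\le\frac1{(p+1)p^6}.
\end{equation}
Let $x_1$ be the least common multiple of the numbers $m_j$, and let $x_j=x_1\xi_j$ for $j\in J$. Every pair $(x_1,x_j)$ is an integer multiple of $(m_j,y_j)$, and therefore $x\in\Lambda_J$. Since $p\nmid x_1$, no $x_j$ is divisible by $p$.

\smallskip
\emph{The choice of a triple.} Let $I^*\subseteq J$ be a good set from Lemma~\ref{GcdLm}, and let $d=d_{I^*}$. The numbers $x_i/d$, $i\in I^*$, are less than $p^3$ and satisfy \eqref{ProdIneq}. For $|I^*|\ge3$, this follows from the lemma. For $|I^*|=2$, these numbers are the numerator and the denominator of a ratio $\xi_i/\xi_j$ in lowest terms. For $|I^*|=1$, the only number is $1$. Let
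\[
K=\{i\in J:\ x_i/d\text{ is an integer less than }p\}.
\]
If $K=\emptyset$, put $I=I^*$ and take any $s\in I$. Otherwise, take an index $s\in K$ that minimizes $t_i/x_i$ over $i\in K$. For each prime divisor of $x_s/d$, pick an index $i\in I^*$ such that this prime does not divide $x_i/d$. Let $I$ consist of $s$ and the picked indices. Since $x_s/d<p$, we have $|I|\le\kappa(p)$.

In both cases, $x_I/d$ has coprime integer coordinates, and it belongs to $\Lambda_I$ by (F3). Let $u$ be its reduced lift. If $s\notin I^*$, then $u_s<p$. Thus, the triple $(I,s,u)$ is admissible and $u_s<p^3$.

\smallskip
\emph{The conditions of Lemma~\ref{LocalLm}.} For $i\in I$, we have $u_i/u_s=\xi_i/\xi_s$, so \eqref{Inside} follows from \eqref{RatioIneq}. It remains to check \eqref{Outside}.

Let $i\in J\setminus I$. The vectors $du_J$ and $x$ belong to $\Lambda_J$ and agree on $I$, so $du_i\equiv x_i\pmod p$. As $I^*$ is good, $x_i=dz+pz'$ with $z,z'\in\Z_+$. Then $z\equiv u_i\pmod p$, which gives $z\ge u_i$ and $x_i\ge du_i$. If $x_i=du_i$, then $i\in K$, and the choice of $s$ gives $t_i/t_s\ge x_i/x_s=u_i/u_s$. If $x_i>du_i$, then $\xi_i/\xi_s>u_i/u_s$. Both fractions have denominators less than $p^3$, so they differ by more than $p^{-6}$, and \eqref{Outside} follows from \eqref{RatioIneq}.

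Finally, let $i\notin J$. Since $x_1\in d\Z_++p\Z_+$ and $p\nmid x_1$, we have $d\le x_1$. Hence, $u_s=x_s/d\ge\xi_s$ and $t_s\le(1+\varepsilon)u_s$. Therefore,
\[
\frac{t_i}{t_s}\ge\frac{p}{(1+\varepsilon)u_s}\ge\frac{p-1}{u_s}\ge\frac{u_i}{u_s}.
\]
By Lemma~\ref{LocalLm}, the point $t$ is covered.
\end{proof}

\begin{theorem}\label{UpperTh}
Let $A\in\Z^{n\times n}$ and $|\det A|=\Delta>0$. Then $\cone(A)$ has a unimodular decomposition with at most $\Delta^{23}n^{\kappa(\Delta)}$ cones. It can be computed in time $\Delta^{23}n^{\kappa(\Delta)}$ times a polynomial in the bit size of $A$.
\end{theorem}

\begin{proof}
First, let $\Delta=p$ be any prime, so $L=\Z^n+\Z a/p$ for some $a\in\Z^n$. If $p\mid a_i$, then $\Z e_i$ splits off from $L$ as a coordinate summand. We can delete this coordinate and append $e_i$ to every cone at the end. So, assume that $p$ divides no $a_i$. For odd $p$, apply Theorem~\ref{PrimeTh}. For $p=2$, take the $n$ cones obtained by replacing one unit vector with $(1/2,\dots,1/2)$.

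In general, choose a chain of lattices $\Z^n=L_0\subset L_1\subset\dots\subset L_r=L$ in which all consecutive indices are prime. In the coordinates given by its generators, an $L_{j-1}$-cone is the orthant, and $L_j$ contains the integer lattice with some prime index $p$. Thus, every $L_{j-1}$-cone is a union of at most $p^{23}n^{\kappa(p)}$ $L_j$-cones. The product of these bounds is $\Delta^{23}n^{\kappa(\Delta)}$.

The chain can be obtained from the Smith normal form of $A$ and the factorization of $\Delta$. For a prime index, the construction consists of listing Farey fractions and admissible triples and of computing Hermite normal forms. The entries of the resulting generators are bounded by a fixed power of $p$. Each final generator matrix is the product of $A$ and at most $\log_2\Delta$ matrices of this kind. Hence, all numbers have polynomial bit size, and the time bound follows.
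\end{proof}

\section{A lower bound on the number of cones}

In this section, every lattice contains the integer lattice of its space. A non-zero vector $h\in L\cap\R^n_+$ is \emph{irreducible} if it is not a sum of two non-zero vectors of $L\cap\R^n_+$. Such a vector is a generator of every $L$-cone that contains it, because it is a non-negative integer combination of the generators.

\begin{definition}
A lattice $L$ is \emph{rigid} if every decomposition for $L$ contains a cone that has no unit vector among its generators.
\end{definition}

We will construct rigid lattices of dimension $\kappa(\Delta)$ and then repeat their coordinates.

\begin{lemma}\label{RigidPrimeLm}
Let $p$ be a prime, $k=\kappa(p)$, $Q=P_{k-1}$, and
\[
x=(Q/p_1,\ \dots,\ Q/p_{k-1},\ Q).
\]
Then the lattice $L=\Z^k+\Z x/p$ is rigid, and $|L/\Z^k|=p$.
\end{lemma}

\begin{proof}
Since $Q<p$, all coordinates of $h=x/p$ lie strictly between $0$ and $1$, and the index is $p$. The vector $h$ is irreducible. Indeed, let $y\in pL$ and $0\le y\le x$. For $i<k$, we have $p_iy_i\equiv y_k\pmod p$. Both sides lie in $[0,Q]$, so they are equal. Hence, $Q\mid y_k$, and $y$ is $0$ or $x$.

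In any decomposition, some cone $D$ contains $h-\delta e_k$ for arbitrarily small $\delta>0$. Then $h\in D$, so $h$ is a generator of $D$. The vector $e_k$ is not a generator, since it would have a negative coefficient in $h-\delta e_k$.

Let $i<k$. Choose $c\in\Z$ such that $p_i$ divides $x_i+cp$. The other coordinates of $x$ are divisible by $p_i$, so the vector $(x+cpe_i)/p_i$ is integral. Modulo $p$, it is a multiple of $x$, and so it belongs to $pL$. Thus, $h+ce_i\in p_iL$. This is impossible if $h$ and $e_i$ belong to one basis of $L$. Hence, $e_i$ is not a generator of $D$ either.
\end{proof}

Let $[n]=S\cup T$ be a partition into non-empty sets, and let $L^S=L\cap\R^S$. We say that an $L$-cone $D$ is \emph{split} if $|S|$ of its generators lie in $\R^S$. In this case, these generators span an $L^S$-cone $D^S$. The projections of the other generators form a basis of $L_T$, so $D_T$ is an $L_T$-cone.

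\begin{lemma}\label{SplitLm}
Let $\D$ be a decomposition for $L$. Then the products $D^S\times D_T$, taken over all split $D\in\D$, cover $\R^S_+\times\R^T_+$. In particular, the cones $D_T$ form a decomposition for $L_T$. If $|S|=1$ and $\D$ is strict, then this decomposition is strict.
\end{lemma}

\begin{proof}
Take $y\in\R^S_+$ that is not in the linear span of fewer than $|S|$ generators of any cone of $\D$, and take any $z\in\R^T_+$. Some $D\in\D$ contains $y+\delta z$ for arbitrarily small $\delta>0$. Then $y\in D$ and $z\in D_T$. The generators are non-negative, so only those in $\R^S$ can have positive coefficients in $y$. By the choice of $y$, the cone $D$ is split, and $y\in D^S$. Such points $y$ are dense in $\R^S_+$, and the union of the products is closed. This proves the first claim.

If $|S|=1$, then all split cones have the same generator $g\in\R^S$. If $z$ is interior to $D_T$, then $z+Mg$ is interior to $D$ for all large $M$. Hence, split cones with disjoint interiors have projections with disjoint interiors.
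\end{proof}

\begin{lemma}\label{RigidLm}
For every abelian group $G$ of order $\Delta\ge2$, there is a rigid lattice $L\subset\R^k$ with $k=\kappa(\Delta)$ and $L/\Z^k\cong G$.
\end{lemma}

\begin{proof}
We use induction on $\Delta$. For a prime $\Delta$, this is Lemma~\ref{RigidPrimeLm}. Otherwise, let $H$ be a subgroup of prime index in $G$. Let $L'\subset\R^S$ and $L''\subset\R^T$ be rigid lattices for $H$ and $G/H$, where $S$ and $T$ are disjoint. Then $|S|+|T|=\kappa(\Delta)$.

The group $(\Q/\Z)^S$ is divisible, so the isomorphism $H\to L'/\Z^S$ extends to a homomorphism $f':G\to(\Q/\Z)^S$. Let $f'':G\to L''/\Z^T$ be a surjection with kernel $H$. Then $(f',f'')$ embeds $G$ into $(\Q/\Z)^{S\cup T}$. Let $L\subset\Q^{S\cup T}$ be the preimage of the image of this embedding. By construction, $L^S=L'$ and $L_T=L''$.

Let $\D$ be a decomposition for $L$, and consider its split cones. Since $L'$ is rigid, those cones $D^S$ that have a unit generator miss some point $y\in\R^S_+$. Similarly, those cones $D_T$ that have a unit generator miss some point $z\in\R^T_+$. By Lemma~\ref{SplitLm}, $(y,z)\in D^S\times D_T$ for some split $D\in\D$. A unit generator of $D$ would be a generator of $D^S$ or of $D_T$. Hence, $D$ has none.
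\end{proof}

\begin{lemma}\label{CopyLm}
Let $L\supseteq\Z^k$ and $n\ge k$. Let $\beta:[n]\to[k]$ take each value at least $\lfloor n/k\rfloor$ times, and put
\[
\tilde L=\Z^n+\{(v_{\beta(1)},\dots,v_{\beta(n)}):v\in L\}.
\]
Then $\tilde L/\Z^n\cong L/\Z^k$. If $L$ is rigid, then every decomposition for $\tilde L$ has at least $\lfloor n/k\rfloor^k$ cones. If the rigidity condition is assumed only for strict decompositions for $L$, then the same bound holds for strict decompositions for $\tilde L$.
\end{lemma}

\begin{proof}
Call $T\subseteq[n]$ a \emph{transversal} if $\beta$ maps it bijectively onto $[k]$. There are at least $\lfloor n/k\rfloor^k$ transversals. For each of them, $\tilde L_T$ is a copy of $L$, and a vector $v\in\tilde L$ is integral if and only if $v_T$ is. This gives the isomorphism.

Let $\D$ be a decomposition for $\tilde L$, and let $T$ be a transversal. Delete the coordinates outside $T$ one at a time, in increasing order, applying Lemma~\ref{SplitLm} with a one-element set $S$ at each step. When a coordinate $j$ is deleted, the current lattice meets the $j$-th axis in $\Z e_j$. So, the cones that survive this step are those that have the generator $e_j$. In the end, we obtain a decomposition for $\tilde L_T$, which is strict if $\D$ is. It contains a cone without unit generators. Let $D(T)\in\D$ be a cone from which this one was obtained. Then:
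\begin{itemize}
\item[(a)] for every $j\notin T$, the cone $D(T)$ has a generator in $e_j+\lin\{e_i: i<j,\ i\notin T\}$;
\item[(b)] no generator of $D(T)$ projects to a unit vector of $\R^T$.
\end{itemize}

Suppose that $D(T)=D(T')$ for distinct transversals $T$ and $T'$. Let $j$ be the least element of $T\setminus T'$. By (a) for $T'$, this cone has a generator in $e_j+\lin\{e_i:i<j,\ i\notin T'\}$. By the choice of $j$, none of these indices $i$ belongs to $T$. Hence, the generator projects to the unit vector $e_j$ of $\R^T$, contrary to (b). So, the cones $D(T)$ are pairwise distinct.
\end{proof}

\begin{theorem}\label{LowerTh}
Let $G$ be an abelian group of order $\Delta\ge2$, and let $n\ge\kappa(\Delta)$. Then there is a matrix $A\in\Z^{n\times n}$ with $\Z^n/A\Z^n\cong G$ such that every unimodular decomposition of $\cone(A)$ has at least $\lfloor n/\kappa(\Delta)\rfloor^{\kappa(\Delta)}$ cones. If $n\ge2\kappa(\Delta)$, then all columns of $A$ can be taken primitive.
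\end{theorem}

\begin{proof}
Apply Lemma~\ref{CopyLm} to the lattice from Lemma~\ref{RigidLm}, and let $A$ be the inverse of a basis matrix of $\tilde L$. If $n\ge2\kappa(\Delta)$, then every index $j$ is avoided by some transversal. Hence, $\tilde L\cap\R e_j=\Z e_j$, which means that the $j$-th column of $A$ is primitive.
\end{proof}

Theorems~\ref{UpperTh} and~\ref{LowerTh} together prove Theorem~\ref{MainTh}.

\section{On strict decompositions}

The cones of Section~\ref{UpperSec} overlap, as do those of Chirkov's algorithm. The following theorem shows that the exponent $\kappa(5)=2$ cannot be achieved without overlaps. The lattice in its proof is a projection of the four-dimensional lattice examined by Kuhlmann \cite{K}.

\begin{theorem}\label{StrictTh}
For $n\ge3$, we have $\lfloor n/3\rfloor^3\le N_{str}(n,5)\le n^3$.
\end{theorem}

\begin{proof}
The stellar subdivision at a non-zero vector $h\in L\cap[0,1)^n$ splits a cone of determinant $\Delta$ strictly into at most $n$ cones, whose determinants are the non-zero numbers $h_i\Delta$ (see \cite[Section 2]{GC}). If $\Delta$ is even, we can choose $h$ with $2h\in\Z^n$, and the determinant is halved. Starting from $\Delta=5$, the determinants are at most $4$ after one round, at most $2$ after two rounds, and equal to $1$ after three rounds. This gives the upper bound.

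For the lower bound, let $h=(2,3,4)/5$ and $L=\Z^3+\Z h$. By Lemma~\ref{CopyLm}, it suffices to show that every strict decomposition for $L$ contains a cone without unit generators. Suppose that $\D$ is a strict decomposition with no such cone.

The other non-zero points of $L\cap[0,1)^3$ are $(4,1,3)/5$, $(1,4,2)/5$, and $(3,2,1)/5$. None of them is coordinatewise at most $h$, so $h$ is irreducible. The cones of $\D$ that contain $h$ cover a neighbourhood of $h$, and each of them has $h$ as a generator. Define a linear map $\psi:\R^3\to\R^2$ by
\[
\psi(e_1)=(1,0),\qquad\psi(e_2)=(-2,-4),\qquad\psi(e_3)=(1,3).
\]
Its kernel is $\R h$, and $\psi(L)=\Z^2$. Thus, the images of the cones containing $h$ are unimodular and cover $\R^2$. Their interiors are disjoint, by the last argument in the proof of Lemma~\ref{SplitLm}. Since $\psi(e_2)$ is not primitive, each image has $(1,0)$ or $(1,3)$ as a generator.

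At least three cones are needed to cover the plane, and one vector can be a generator of at most two of the images. Hence, both $(1,0)$ and $(1,3)$ occur as generators, and so neither is interior to any image. It follows that an image containing the point $(2,3)$ lies inside the cone $C$ spanned by $(1,0)$ and $(1,3)$.

If a unimodular subcone of $C$ has the generator $(1,0)$, then its other generator is $(m,1)$ with $m\ge1$, and all its points have slopes at most $1$. If it has the generator $(1,3)$, then its other generator is $(m,3m-1)$ with $m\ge1$, and all its points have slopes at least $2$. In neither case does it contain $(2,3)$. This is a contradiction.
\end{proof}

We do not know the exponent of $N_{str}(n,\Delta)$ for general $\Delta$.

\end{document}
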